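# The trace complexity of voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In trace reconstruction, an unknown $n$-bit string must be recovered from independent *traces*, each formed by deleting every bit with probability $\delta$. A *voting algorithm* recovers the string from left to right. Each trace casts a real-valued vote, which is an arbitrary fixed function of that trace and of the bits found so far, and the sign of the total gives the next bit. This covers majority alignment and the algorithms of Holenstein, Mitzenmacher, Panigrahy and Wieder. It also covers the belief-based schemes they proposed to study, when the beliefs are averaged or multiplied.

For every fixed $\delta\in(0,1)$, we show that the best voting algorithm needs $\exp(\tilde\Theta(n^{1/5}))$ traces to recover every string with probability $4/5$. Unrestricted algorithms are known to need only quasipolynomially many. The lower bound assumes nothing about the size, locality or computability of the votes. We also show that recovering even a constant fraction of all strings by voting, each with probability $9/10$, requires $\exp(\tilde\Omega(\log^{1/5}n))$ traces.

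## 1 Introduction

Let $X=x_1\dots x_n$ be a binary string, and let $Y^1,\dots,Y^m$ be independent traces of $X$ with a fixed, known deletion probability $\delta\in(0,1)$. A *voting algorithm* consists of a function $\varphi_u:\{0,1\}^*\to\mathbb R$ for every string $u$ of length less than $n$. These functions may depend on $n$, $m$ and $\delta$. Having output the prefix $u$, the algorithm outputs a $1$ next if
$$\varphi_u(Y^1)+\dots+\varphi_u(Y^m)>0,$$
and a $0$ otherwise. A trace may align itself with $u$ in any way, abstain, or express its confidence on any scale. We ask how many traces such an algorithm needs.

The question comes from Holenstein, Mitzenmacher, Panigrahy and Wieder [12]. They improved on majority voting by letting only well-aligned traces vote. They then suggested that each trace should report a *belief*, meaning its conditional probability for the next bit, and they left the analysis of such schemes open. Averaging beliefs is a voting algorithm. So is multiplying them, since this amounts to adding log-odds. We determine, up to logarithmic factors in the exponent, what the best choice of votes achieves in the worst case.

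Our main result (Theorem 2.1) is that a voting algorithm that recovers every string with probability $4/5$ needs
$$\exp\big(\Omega(n^{1/5}/\log^3 n)\big)$$
traces. Conversely, $\exp(O(n^{1/5}\log^{4/5}n))$ traces suffice (Theorem 4.1). Quasipolynomially many traces suffice for general algorithms [3], so no choice of votes comes close to optimal. The lower bound remains $\exp(n^{\Omega(1)})$ if each election chooses a whole block of up to $n^{0.49}$ bits.

The obstruction also appears in random strings, the main setting of [12]. With at most $\exp(c\log^{1/5}n/(\log\log n)^3)$ traces, a voting algorithm reaches success probability $9/10$ on at most an $n^{-c}$ fraction of strings (Theorem 3.1).

Finally, we obtain a consequence for unrestricted algorithms. Suppose the traces come from strings that share a known prefix and the next bit, but have independently drawn continuations. In the worst case, finding that bit takes $\exp(\tilde\Theta(n^{1/5}))$ traces (Corollary 4.3).

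### 1.1 Background and previous work

The majority alignment algorithm of Batu, Kannan, Khanna and McGregor [1] is a voting algorithm, because each pointer is determined by its own trace and the earlier outputs. The three algorithms of [12] are also voting algorithms. One of them uses $\exp(\tilde O(\sqrt n))$ traces in the worst case.

The worst case bound was improved to $\exp(O(n^{1/3}))$ in [9, 14], and to $\exp(\tilde O(n^{1/5}))$ by Chase [5]. Burudgunte, Valiant and Wang [3] then proved a quasipolynomial bound. The preprints [17] improve it, achieve quasipolynomial time, and give a lower bound of $n^{\Omega(\log\log n)}$. For random strings, $\exp(O(\log^{1/3}n))$ traces suffice [11], and Rubinstein [19] improved this to $\exp(\tilde O(\log^{1/5}n))$.

Stretched exponential lower bounds were known for algorithms that read only simple statistics of a trace. These are single bits [9, 14], $k$-mer statistics [8], and local queries [6]. Those bounds concern the accuracy to which expectations must be known, and they allow arbitrary postprocessing. Our restriction is of the opposite kind: any function of a whole trace is allowed, and only the method of combining the values is fixed. We also bound the error probability of the actual election, so heavy-tailed votes offer no way around the result. We know of no earlier lower bound for general voting beyond those that hold for all algorithms.

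Practical belief-based decoders [15, 21] also pass soft information between the traces. They fall outside our model.

Several of our tools have precedents. Alternating strings with a defect appear in the lower bounds of [10, 4]. Making a threshold function grow by repeatedly prepending a new block is the idea behind Beigel's perceptron lower bound [2]. We interpolate at square nodes, as in Špalek's dual polynomial for OR [20], and we adapt Mineka's coupling [13]. Our upper bound is Chase's argument [5], carried out for mixtures of strings, with an analytic continuation step as in [7, 19].

**Notation.** Put $p=1-\delta$. Logarithms are natural unless a base is shown. Constants $c,C>0$ depend only on $\delta$ and may change from line to line. We write $\langle x\rangle$ for the law of a trace of $x$. Signed measures on strings are multiplied by concatenation, so $\langle xy\rangle=\langle x\rangle\langle y\rangle$. The $\ell_1$ norm $\|\cdot\|$ is submultiplicative.

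## 2 A lower bound for worst case strings

We prove the bound for a larger class. An *$h$-block voting algorithm* outputs $h$ bits at a time, with a possibly shorter last block. Each trace gives each candidate block a real score, which depends on the trace and on the prefix output so far. The highest total wins, and ties are broken by a fixed order. Voting is the case $h=1$. Maximum likelihood, which needs only quasipolynomially many traces [3], is an instance with $h=n$.

**Theorem 2.1.** *Fix $\delta\in(0,1)$. There is $c>0$ such that the following holds for large $n$ and $1\le h\le\sqrt n/\log^6n$. An $h$-block voting algorithm that recovers every string of length $n$ with probability at least $4/5$ uses more than*
$$\exp\left(c\,\frac{\min\{n^{1/5},\,(n/h^2)^{1/3}\}}{\log^3n}\right)$$
*traces.*

### 2.1 Intuition

The known prefix consists of $N$ copies of $W=(01)^P0$. The next period is $(01)^{P+j}0$, and the election must decide between $j=0$ and $j=1$. Later periods may have irregular lengths too. Suppose that we have about $e^k$ traces, with $P$ slightly larger than $k$.

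At this precision the mean vote is a smooth function of $j$. Its values at $0$ and $1$ should have opposite signs, so it must be much larger at some other $j$. This alone is no contradiction. Negative values of $j$ are excluded by the known prefix, and the mean vote may be huge there at little cost.

The periodic prefix removes this freedom. A trace reveals the number of periods only to within about $\sqrt{N/P}$. Once this exceeds $k^{3/2}$, the trace law of an excluded string is very nearly a bounded linear combination of trace laws of allowed strings. The allowed strings have the same irregularities, moved some periods later. Hence every allowed string is dominated by another with a much larger mean vote, and this cannot continue for long. The length required is $NP\approx k^3P^2\approx k^5$.

For unbounded votes the mean need not predict the outcome. We therefore run this argument on the characteristic function of the vote.

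### 2.2 The hard strings

Let $k$ be large and let $D\ge1$ be an integer. For ordinary voting, $D=1$ suffices. Put $\lambda=\log k$ and
$$L=\lceil\lambda^4\rceil,\quad J=Lk+1,\quad P=k\lceil\lambda^7\rceil,\quad T=Dk^2,\quad N=D^2k^3P\lceil\lambda\rceil,$$
$$\varepsilon=\lambda^{-3},\qquad \kappa=\lambda^{-11/4}.$$
In this section $o(1)$ refers to $k\to\infty$, uniformly in everything except $\delta$.

Let $W_j=(01)^{P+j}0$ and $W=W_0$. For an integer vector $g=(g_0,\dots,g_N)$ with all $|g_i|\le J$, define
$$x(g)=W^N\,W_{g_0}W_{g_1}\cdots W_{g_N}\,W^N\,(01)^{2NP-\sum_i g_i}.$$
All these strings have the same length $n_{k,D}=O(k^3D^2P^2\lambda)$.

Call $g$ *admissible* if $g_0=\dots=g_{D-1}=0$. In that case let $g^+$ be $g$ with $g_0$ changed to $1$. Both $x(g)$ and $x(g^+)$ begin with $W^N(01)^P0$. The next bit, which we call the *target*, is $0$ in $x(g)$ and $1$ in $x(g^+)$.

Fix arbitrary strings $v,v'$ and a function $\varphi:\{0,1\}^*\to\mathbb R$. Put $\mu_g=\langle v\,x(g)\,v'\rangle$. Let $\xi_g=\varphi(Y)$ with $Y\sim\mu_g$, and let $S_g$ be a sum of $m$ independent copies of $\xi_g$.

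**Proposition 2.2.** *If $k$ is large in terms of $\delta$ and $m\le e^{k/2}$, then some admissible $g$ has $\Pr[S_g>0]>1/5$ or $\Pr[S_{g^+}\le0]>1/5$.*

We use three facts about the channel, which are proved in Appendix B.

**Lemma 2.3.** *If $\|g-g'\|_1=1$ and $0\le f\le1$, then*
$$\sum_y f(y)\,|\mu_g(y)-\mu_{g'}(y)|\le\varepsilon\sum_y f(y)\mu_g(y)+e^{-k}.$$

Let $\operatorname{ext}(g)$ be the largest index of a nonzero entry of $g$, with $\operatorname{ext}(0)=0$. For the next two lemmas, let $g$ be admissible with $\operatorname{ext}(g)+T\le N$. For $|j|\le J$ and $0\le s\le T$, form $g^{j,s}$ by setting $g_0=j$ and then moving all entries $s$ places to the right, filling with zeros. Thus $g^{0,0}=g$ and $g^{1,0}=g^+$, and $g^{j,s}$ is admissible when $s\ge D$.

**Lemma 2.4.** *There are real numbers $b_s$, for $D\le s\le T$, such that $\sum_s|b_s|\le16$ and, for all $|j|\le J$,*
$$\Big\|\mu_{g^{j,0}}-\sum_s b_s\,\mu_{g^{j,s}}\Big\|\le e^{-k}.$$

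**Lemma 2.5.** *There are real numbers $c_j$, for $|j|\le J$, such that $\sum_j|c_j|e^{\kappa|j|/2}=o(1)$ and*
$$\Big\|\mu_{g^+}-\mu_g-\sum_j c_j\,\mu_{g^{j,0}}\Big\|\le e^{-k}.$$

### 2.3 The scale of a vote

Suppose that $m\le e^{k/2}$ and that Proposition 2.2 fails. Then every admissible $g$ satisfies
$$\Pr[S_g\le0]\ge4/5,\qquad\Pr[S_{g^+}>0]\ge4/5.\tag{1}$$
Define
$$\chi_g(t)=\mathbb E\,e^{it\xi_g},\qquad\psi_g(t)=m(1-\chi_g(t)),\qquad\tau(g)=\sup\{t\ge 0:|\psi_g|\le3\text{ on }[0,t]\}.$$
One should think of $1/\tau(g)$ as the size of the total $S_g$. For fixed $t$, the value $\psi_g(t)$ is a linear functional of $\mu_g$ with norm at most $2m$.

We need two elementary facts. First, $1-(\sin z)/z\ge\frac17\min(z^2,1)$. Averaging $\operatorname{Re}\psi_g$ over $[0,t]$ therefore gives
$$m\,\mathbb E\min(t^2\xi_g^2,1)\le21\qquad(0\le t\le\tau(g)).\tag{2}$$
Second, for $|z|=1$ and an integer $r\ge1$ we have $|1-z^r-r(1-z)|\le r(r-1)(1-\operatorname{Re}z)$. Hence $|\psi_g(rt)|\le r^2|\psi_g(t)|$. When $\tau(g)$ is finite, this gives
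$$|\psi_g(t)|\le3\lceil t/\tau(g)\rceil^2\qquad(t>0).\tag{3}$$

The next lemma says that a successful vote must distinguish $g$ from $g^+$ at its own scale. For admissible $g$, put
$$d_g(t)=|\psi_{g^+}(t)-\psi_g(t)|+m\sum_y|\mu_{g^+}(y)-\mu_g(y)|\min(t^2\varphi(y)^2,1).$$

**Lemma 2.6.** *There is an absolute constant $c_0>0$ such that, for $t>0$, $d_g(t)\le c_0$ implies $t<\tau(g)$.*

*Proof.* Fix a smooth nondecreasing function $f$ that equals $0$ on $(-\infty,-0.04]$ and $1$ on $[0,\infty)$. Uniformly in real $r$ and $z$,
$$f(r+z)-f(r)=f'(r)\sin z+O(\min(z^2,1)).$$
Pass from $S_g$ to $S_{g^+}$ by replacing one summand at a time, as in Lindeberg's method. At each step, condition on the other summands and use this expansion with $z=t\varphi(y)$. The sine term is controlled by the imaginary part of $\psi_{g^+}-\psi_g$. So each replacement changes the expectation of $f(tS)$ by $O(d_g(t)/m)$.

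For small $c_0$, (1) now gives $\mathbb Ef(tS_g)\ge0.77$. Since also $\Pr[S_g\le0]\ge0.8$, we get $\Pr[t|S_g|\le0.04]\ge0.57$. Therefore
$$|\chi_g(s)^m-1|\le0.04+2\cdot0.43=0.9\qquad(0\le s\le t).$$
The continuous logarithm of $\chi_g$ on $[0,t]$ thus satisfies $m|\log\chi_g|\le\log10$. Since $|1-e^z|\le|z|$ when $\operatorname{Re}z\le0$, we obtain $|\psi_g|\le\log10<3$ on $[0,t]$. Continuity gives $\tau(g)>t$. ☐

Although $\varphi$ is arbitrary, the scale of a successful vote cannot change quickly.

**Lemma 2.7.** *For admissible $g$ we have $0<\tau(g)<\infty$ and*
$$\tau(g)\ge\frac{e^{-10\varepsilon\|g\|_1}}{2\sqrt m}\,\tau(0).$$

*Proof.* Positivity follows from continuity. Suppose that $m\Pr[\xi_g\ne0]\le200$. Lemma 2.3, applied to the indicator of $\varphi\ne0$, shows that the laws of $\xi_g$ and $\xi_{g^+}$ are at distance $o(1/m)$. This contradicts (1). Hence $m\Pr[\xi_g\ne0]>200$, and (2) shows that $\tau(g)$ is finite.

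Let $\Phi_g(t)=m\,\mathbb E\min(t|\xi_g|,1)$, and let $\sigma(g)$ be the least $t$ with $\Phi_g(t)=100$. By Lemma 2.3,
$$d_g(\sigma(g))\le3(100\varepsilon+me^{-k})=o(1).$$
So $\sigma(g)<\tau(g)$ by Lemma 2.6. Put $A=m\,\mathbb E\big[|\xi_g|\,\mathbf 1\{\tau(g)|\xi_g|\le1\}\big]$. By (2),
$$tA\le\Phi_g(t)\le tA+21\qquad(0\le t\le\tau(g)).$$
It follows that $79\le\sigma(g)A\le100$ and $\Phi_g(\sigma(g)/2)\le71$. Also $\tau(g)A\le\Phi_g(\tau(g))\le\sqrt{21m}$, by (2) and Cauchy–Schwarz. Thus
$$\sigma(g)\le\tau(g)\le\sqrt m\,\sigma(g).\tag{4}$$

Now let $g'$ be admissible with $\|g-g'\|_1\le1/(10\varepsilon)$. Applying Lemma 2.3 along a shortest path gives
$$\Phi_{g'}(\sigma(g)/2)\le e^{0.1}(71+o(1))<100,$$
so $\sigma(g')\ge\sigma(g)/2$. Chaining this from $0$ to $g$ gives $\sigma(g)\ge\frac12e^{-10\varepsilon\|g\|_1}\sigma(0)$. The lemma follows from (4). ☐

### 2.4 An extremal string

*Proof of Proposition 2.2.* Assume (1). Choose an admissible $g$ that minimizes
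$$\tau(g)\exp\big(\kappa\|g\|_1/4+\operatorname{ext}(g)/T\big),$$
and put $t=\tau(g)$. Compare $g$ with the zero vector. Since $10\varepsilon\le\kappa/4$, Lemma 2.7 gives $e^{\operatorname{ext}(g)/T}\le2\sqrt m$. Hence $\operatorname{ext}(g)\le kT$, so $\operatorname{ext}(g)+T\le N$ and Lemmas 2.4 and 2.5 apply.

For $D\le s\le T$, the vector $g^{j,s}$ is admissible. It has norm $\|g\|_1+|j|$ and extent at most $\operatorname{ext}(g)+T$. Minimality gives $\tau(g^{j,s})\ge t\,e^{-1-\kappa|j|/4}$, and so by (3),
$$|\psi_{g^{j,s}}(t)|\le90\,e^{\kappa|j|/2}.$$
Lemma 2.4 transfers this bound to $s=0$, including the strings that contradict the known prefix:
$$|\psi_{g^{j,0}}(t)|\le1440\,e^{\kappa|j|/2}+2me^{-k}.$$
Lemma 2.5 then gives $|\psi_{g^+}(t)-\psi_g(t)|=o(1)$.

By Lemma 2.3 and (2), the other term of $d_g(t)$ is at most $21\varepsilon+me^{-k}$. Thus $d_g(t)=o(1)$, and Lemma 2.6 gives $t<\tau(g)$. This contradicts $t=\tau(g)$. ☐

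*Proof of Theorem 2.1.* Take $k=\lfloor c\min\{n^{1/5},(n/h^2)^{1/3}\}/\log^3n\rfloor$ and $D=\lceil h/P\rceil$. Then $k\to\infty$, and for small $c$,
$$n_{k,D}=O(k^3h^2\lambda+k^5\lambda^{15})\le n.$$
Let $v$ be empty, and let $v'$ pad the length to $n$.

Consider the election for the block containing the target. Since $h\le DP$, this block has the same content $z$ in every $x(g)$ with $g$ admissible. It has the same content $z^+\ne z$ in every $x(g^+)$. The preceding prefix is common to all these strings.

Let $\varphi$ be the score of $z^+$ minus the score of $z$. If ties favor $z^+$, add a sufficiently small positive constant. An algorithm with success probability $4/5$ on every string makes (1) true. Hence $m>e^{k/2}$. ☐

## 3 A lower bound for random $X$

**Theorem 3.1.** *Fix $\delta\in(0,1)$. There is $c>0$ such that the following holds for large $n$. Suppose a voting algorithm uses at most $\exp(c\log^{1/5}n/(\log\log n)^3)$ traces. Then the strings that it recovers with probability at least $9/10$ form at most an $n^{-c}$ fraction of $\{0,1\}^n$.*

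A random string typically contains every short word. This is not enough, because the word that defeats a given election may depend on the whole rest of the string. We first show that an election is insensitive to most later bits. Write $v^{\oplus j}$ for $v$ with bit $j$ flipped.

**Lemma 3.2.** *Fix a string $z$ and a vote $\varphi$. For $v\in\{0,1\}^r$, where $r\le n$, let $A(v)$ be the probability that the votes of $m$ traces of $zv$ have a positive total. For uniform $V$,*
$$\sum_{j=1}^r\mathbb E\,|A(V)-A(V^{\oplus j})|\le Cm\,n^{1-\delta/8}.$$

*Proof.* Let $\tilde V$ be $V$ with its deleted bits replaced by erasure marks. Let $f$ be a function of $\tilde V$ and of independent randomness, and put $F(v)=\mathbb E[f\mid V=v]$. For $I\subseteq[r]$, the variables
$$e_I=p^{-|I|/2}\,\mathbf 1\{\text{all bits in }I\text{ are retained}\}\prod_{j\in I}(-1)^{V_j}$$
are orthonormal. The Fourier coefficients of $F$ are $\hat F(I)=p^{|I|/2}\,\mathbb E[fe_I]$. Bessel's inequality gives
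$$\sum_Ip^{-|I|}\hat F(I)^2\le\mathbb Ef^2.\tag{5}$$

By breaking ties at random, write the vote of one trace of $zV$ as a nondecreasing function of its rank $\vartheta$. The rank is uniform on $[0,1]$ when $V$ is uniform. Put $R=\lceil\sqrt n\rceil$ and
$$F_a(v)=\Pr[\vartheta\le a/R\mid V=v],\qquad M(v)=\max_{1\le a\le R}\big(F_a(v)-F_{a-1}(v)\big).$$
The Kolmogorov distance between two sums of $m$ i.i.d. variables is at most $m$ times the distance between their summands. Hence
$$|A(v)-A(v')|\le m\Big(\max_a|F_a(v)-F_a(v')|+M(v)+M(v')\Big).\tag{6}$$

Since $sp^s\le1/\delta$, inequality (5) gives
$$\sum_j\mathbb E\big(F_a(V)-F_a(V^{\oplus j})\big)^2=4\sum_I|I|\hat F_a(I)^2\le4/\delta.$$
By Cauchy–Schwarz, the first term of (6) contributes at most $2m\sqrt{nR/\delta}$ to the sum in the lemma.

To bound $\mathbb EM(V)$, partition the cube into sets $B_a$ according to which $a$ attains the maximum. Bonami's hypercontractive inequality [16, Chapter 9] states that $\sum_Ip^{|I|}\hat G(I)^2\le\|G\|_{1+p}^2$ for every real function $G$ on the uniform cube. Apply it to $\mathbf 1_{B_a}$, and apply (5) to $F_a-F_{a-1}$. Cauchy–Schwarz gives
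$$\mathbb EM(V)=\sum_a\mathbb E\big[\mathbf 1_{B_a}(F_a-F_{a-1})\big]\le R^{-1/2}\sum_a\Pr[B_a]^{1/(1+p)}\le R^{\frac p{1+p}-\frac12}\le n^{-\delta/8}.$$
Summing (6) over $j$ completes the proof. ☐

*Proof of Theorem 3.1.* Take $D=1$ and the largest $k$ with $\ell:=n_{k,1}\le(\delta/64)\log_2n$. For small $c$ we have $m\le e^{k/2}=n^{o(1)}$. Mark $B=\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$, numbered from left to right.

In window $b$, consider the position that the target would occupy. Let $f_b(x)$ be the probability that the election at this position errs on $x$, given the correct prefix. Let $Z_b$ be $10f_b-1$ truncated to $[0,1]$. If $x$ is recovered with probability at least $9/10$, then $Z_b(x)=0$ for every $b$.

Let $\mathbb E_b$ denote averaging over the content of window $b$. By Proposition 2.2, whatever lies outside the window, some content gives $Z_b=1$. Thus $\mathbb E_bZ_b\ge2^{-\ell}$ everywhere.

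Put $H_b=Z_b-\mathbb E_bZ_b$. For $b<b'$ we have $\mathbb E_{b'}H_{b'}=0$ and $|H_{b'}|\le1$, so
$$|\mathbb EH_bH_{b'}|\le\mathbb E|H_b-\mathbb E_{b'}H_b|\le20\sum_{j\text{ in window }b'}\mathbb E|f_b(X)-f_b(X^{\oplus j})|.$$
Condition on the bits up to and including the chosen position in window $b$, and apply Lemma 3.2. Summing over $b$ and $b'$ gives
$$\mathbb E\Big(\sum_bH_b\Big)^2\le CBm\,n^{1-\delta/8}.$$
If all the $Z_b$ vanish, then $\sum_bH_b\le-B2^{-\ell}$. By Chebyshev's inequality, this has probability at most $C4^\ell\ell m\,n^{-\delta/8}\le n^{-\delta/16}$. ☐

## 4 A nearly optimal voting algorithm

**Theorem 4.1.** *For fixed $\delta\in(0,1)$, there is a voting algorithm that recovers every string of length $n$ with probability at least $1-1/n$ from $\exp(O(n^{1/5}\log^{4/5}n))$ traces.*

One vote must work for all continuations at once. We therefore have to separate mixtures of strings.

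**Lemma 4.2.** *Let $\rho_0$ and $\rho_1$ be distributions on strings of length $n$ that begin with $u0$ and $u1$, respectively. Then*
$$\gamma:=\big\|\mathbb E_{x\sim\rho_0}\langle x\rangle-\mathbb E_{x\sim\rho_1}\langle x\rangle\big\|\ge\exp(-Cn^{1/5}\log^{4/5}n).$$

*Proof.* Take $n$ large and an integer $k=\Theta(n^{1/5}\log^{4/5}n)$. Prepending $k$ zeros cannot increase $\gamma$, so we may assume $|u|\ge k-1$. Let $v$ be the last $k-1$ bits of $u$.

One of $v0$ and $v1$ has no period smaller than $k/2$, as Robson observed [18]. Indeed, such periods $s$ and $s'$ would give $0=v_{k-s}=v_{k-s-s'}=v_{k-s'}=1$. Call this word $w=vb$. Its occurrences in any string start at least $k/2$ apart.

For a string $y$, define
$$G_y(z,\zeta)=\sum_{j_1<\dots<j_k}\mathbf 1\{y_{j_1}\cdots y_{j_k}=w\}\,z^{j_1-1}\zeta^{j_k-j_1-k+1}.$$
Every skipped bit is deleted independently, so a trace $Y$ of $x$ satisfies
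$$\mathbb E\,G_Y\Big(\frac{z-\delta}p,\frac{\zeta-\delta}p\Big)=p^kG_x(z,\zeta).$$
Put $G=\mathbb E_{\rho_b}G_x-\mathbb E_{\rho_{1-b}}G_x$.

Let $z=e^{i\theta}$ with $|\theta|\le\theta_0:=\sqrt{k/n}$. Then $|(z-\delta)/p|^2\le1+\theta^2/p^2$. If $|\zeta-\delta|\le p/2$, the function of $Y$ above is bounded by $n2^ke^{k/p^2}$. Hence $|G(z,\zeta)|\le\gamma e^{Ck}$ on this disc.

On the larger disc $|\zeta|\le1-p/4$ we have $|G(z,\zeta)|\le n(4/p)^k\le e^{Ck}$. The function $\log|G(z,\cdot)|$ is subharmonic, so the two-constants theorem gives $\omega=\omega(\delta)\in(0,1]$ with
$$|G(e^{i\theta},0)|\le\gamma^\omega e^{Ck}\qquad(|\theta|\le\theta_0).\tag{7}$$

The polynomial $G(z,0)$ counts contiguous occurrences of $w$. Those that lie inside $u$ cancel. So $G(z,0)$ is a power of $z$ times
$$f(z)=1+\sum_{1\le s<n}a_sz^s,\qquad|a_s|\le1.$$
For $1\le s<k/2$, strings from $\rho_b$ contribute nothing, and each string from $\rho_{1-b}$ contributes for at most one $s$. Thus $\sum_{1\le s<k/2}|a_s|\le1$. With $\eta=6(\log n)/k$, it follows that
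$$f(1-\eta)\ge\eta-n(1-\eta)^{k/2}\ge1/n.$$

We have $|f|\le n$ on the unit circle. Since $\theta_0\le\eta$, the Poisson kernel at $1-\eta$ gives the arc $|\theta|\le\theta_0$ mass at least $\theta_0/(2\pi\eta)$. By subharmonicity of $\log|f|$, some point of the arc has
$$\log|f|\ge-C(\eta/\theta_0)\log n\ge-Ck.$$
Together with (7), this proves the lemma. ☐

*Proof of Theorem 4.1.* Let $\gamma$ be the least distance in Lemma 4.2, over all $u,\rho_0,\rho_1$. For each $u$, the convex hulls of the trace laws of strings beginning with $u0$ and with $u1$ are at distance at least $\gamma$. By duality, some function with values in $[-1,1]$ has expectations on the two hulls separated by a gap of $\gamma$. Subtract the midpoint of the gap to obtain $\varphi_u$. By Hoeffding's inequality, $O(\gamma^{-2}\log n)$ traces make all $n$ elections correct with probability at least $1-1/n$. ☐

**Corollary 4.3.** *For fixed $\delta\in(0,1)$ and large $n$, there are $u,\rho_0,\rho_1$ as in Lemma 4.2 with $\gamma\le\exp(-cn^{1/5}/\log^3n)$. Consequently, if each trace comes from a fresh sample of $\rho_b$, the number of traces that an unrestricted algorithm needs to find $b$ with probability $4/5$ is $\exp(\tilde\Theta(n^{1/5}))$ in the worst case.*

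*Proof.* Apply Theorem 2.1 to the algorithm just constructed, which uses $O(\gamma^{-2}\log n)$ traces. This bounds $\gamma$. Distinguishing two laws at distance $\gamma$ takes $\Omega(1/\gamma)$ samples. The vote $\varphi_u$ gives the upper bound. ☐

## 5 Conclusion

We have shown that the worst case trace complexity of voting is $\exp(\tilde\Theta(n^{1/5}))$ for every constant deletion probability. The quasipolynomial algorithms must therefore use the fact that all traces share the same continuation of the string.

Several questions remain. The logarithmic factors in the exponent are not determined. For random strings our lower bound has the same exponent as Rubinstein's upper bound [19], but we have not shown that a voting algorithm attains it. Our results concern exact recovery with fixed vote functions. It would be interesting to know how much is gained by keeping a short list of prefixes, by sharing random bits among the voters, or by passing soft information between elections.

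## A A trace cannot count periods

The length of a trace of $W^r$ determines $r$ to within about $\sqrt{r/P}$. We show that the whole trace does no better, up to a constant factor.

**Lemma A.1.** *Let $w=\langle(01)^P0\rangle$. For large $P$ and all $r\ge1$, we have $\|w^{r+1}-w^r\|\le C\sqrt{P/r}$.*

The first step is a constant overlap after $O(P)$ periods.

**Claim A.2.** *There are $\theta\in(0,1/2)$ and $c>0$, depending only on $\delta$, such that for large $P$ and $d_0=\lfloor\theta P\rfloor$,*
$$\sum_y\min\big(w^{d_0}(y),w^{d_0+1}(y)\big)\ge c.$$

*Proof.* Let $V_d=W^{d-1}(01)^P$, so that $W^d=V_d0$. It suffices to prove the overlap for $V_{d_0}$ and $V_{d_0+1}$.

Regard $V_d$ as a sequence of $dP$ long blocks $01$ and $d-1$ short blocks $0$. A block *survives* if one of its bits is retained. This has probability $\alpha=1-\delta^2$ for a long block and $p$ for a short block. The *record* lists what remains of each surviving block, as a word over the alphabet $\{0,1,01\}$. It determines the trace.

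A surviving long block gives a letter with a fixed law $\pi$, where $\pi(0)=p\delta/\alpha$. A surviving short block gives the letter $0$. Let $\ell_d$ be the length of the record, and let $Q$ be the set of its positions that come from short blocks.

Let $d\in\{d_0,d_0+1\}$, and let $\ell$ be an integer with $|\ell-\alpha d_0P|\le P$. The local limit theorem for sums of Bernoulli variables gives $\Pr[\ell_d=\ell]\ge c_\theta/P$. It is therefore enough to show that, given $\ell_d=\ell$, the record is within total variation $1/4$ of $\pi^{\otimes\ell}$.

Put $\beta=1/\pi(0)-1$, and let $Q,Q'$ be independent copies under this conditioning. The $\chi^2$ divergence of the record from $\pi^{\otimes\ell}$ is
$$\mathbb E(1+\beta)^{|Q\cap Q'|}-1=\sum_{\emptyset\ne I\subseteq[\ell]}\beta^{|I|}\Pr[I\subseteq Q\mid\ell_d=\ell]^2.\tag{8}$$

Multiply the survival odds of all blocks by a common factor, chosen so that $\mathbb E\ell_d=\ell$. This does not change the conditional law, and the factor tends to $1$ as $P\to\infty$. We work with these new probabilities. The constants below do not depend on $\theta$, once $P$ is large in terms of $\theta$. The local limit theorem now gives $\Pr[\ell_d=\ell]\ge c/\sqrt\ell$.

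For integers $t\ge0$, put $U(t)=\sum_{i=1}^d\Pr[\ell_i=t]$. We claim that
$$U(t)\le\frac C{\sqrt{t+1}},\qquad\sum_tU(t)^2\le C\sqrt\theta.\tag{9}$$
Let $z_i=|t-\mathbb E\ell_i|/P$. Split $\ell_i$ into two independent parts, each involving about half of the long blocks. If $\ell_i=t$, then one part deviates from its mean by at least $z_iP/2$, and the other takes a prescribed value. Chebyshev's inequality and $i\le P$ give
$$\Pr[\ell_i=t]\le\frac C{\sqrt{iP}\,(1+z_i)^2}\le\frac C{\sqrt{t+1}\,(1+z_i)^{3/2}},$$
where we used $t+1\le3iP(1+z_i)$. The numbers $\mathbb E\ell_i/P$ are at least $\alpha/2$ apart, so summing over $i$ proves the first bound in (9). The second follows from
$$\sum_tU(t)^2\le C\sum_{i\le d}\mathbb E(\ell_i+1)^{-1/2}\le C\sum_{i\le d}(iP)^{-1/2}.$$

Now let $|I|=r$, and let $t_0,\dots,t_r$ be the lengths of the gaps that $I$ leaves in $[\ell]$. If $I\subseteq Q$, the corresponding short blocks cut $V_d$ into $r+1$ disjoint strings of the form $V_i$. Summing over the choices of these blocks gives
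$$\Pr[I\subseteq Q,\ \ell_d=\ell]\le\prod_{a=0}^rU(t_a).$$
Some gap has $t_a+1\ge(\ell+1)/(r+1)$. Use the first bound of (9) for that gap, and sum freely over the others. Then (8) is at most
$$C\sum_{r\ge1}(r+1)^2(C\beta\sqrt\theta)^r.$$
For small $\theta$ this is at most $1/4$, which gives total variation at most $1/4$. ☐

*Proof of Lemma A.1.* Take i.i.d. triples $(\epsilon_i,\epsilon_i',Z_i)$ as follows. The bit $\epsilon_i$ is fair, and the string $Z_i$ has law $w^{d_0+\epsilon_i}$. The bit $\epsilon_i'$ is a conditionally independent copy of $\epsilon_i$ given $Z_i$. Then $(\epsilon_i',Z_i)$ has the same law as $(\epsilon_i,Z_i)$. By Claim A.2, $R_i=\sum_{a\le i}(\epsilon_a'-\epsilon_a)$ is a lazy simple symmetric walk that moves with probability at least $c/2$.

For $i\le i_0:=\lfloor r/(d_0+1)\rfloor$, define the random probability measures
$$M_i=Z_1\cdots Z_i\,w^{\,r-\sum_{a\le i}(d_0+\epsilon_a)},\qquad M_i'=Z_1\cdots Z_i\,w^{\,r+1-\sum_{a\le i}(d_0+\epsilon_a')},$$
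where a string stands for its point mass. Both are martingales for the filtration of the triples. They start at $w^r$ and $w^{r+1}$, and they coincide when $R_i=1$. Optional stopping gives
$$\|w^{r+1}-w^r\|\le2\Pr[R_i\ne1\text{ for all }i\le i_0]\le\frac C{\sqrt{i_0+1}}\le C\sqrt{P/r}.\qquad☐$$

## B Proofs of Lemmas 2.3, 2.4 and 2.5

Put $a=\langle01\rangle$ and $\alpha=1-\delta^2$. A trace of $(01)^r$ is a concatenation of $\operatorname{Bin}(r,\alpha)$ independent nonempty pieces, whose law does not depend on $r$. In particular,
$$\|a^{r+1}-a^r\|\le C/\sqrt r.\tag{10}$$

*Proof of Lemma 2.3.* The two strings differ in the lengths of one period and of the final padding. So $\mu_g$ and $\mu_{g'}$ are the images, under one Markov kernel, of
$$\pi=\operatorname{Bin}(r,\alpha)\otimes\operatorname{Bin}(r',\alpha)\quad\text{and}\quad\pi'=\operatorname{Bin}(r\pm1,\alpha)\otimes\operatorname{Bin}(r'\mp1,\alpha),$$
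with $r,r'\ge P/2$.

The ratio of the $\operatorname{Bin}(r+1,\alpha)$ and $\operatorname{Bin}(r,\alpha)$ probabilities at $i$ is $(r+1)(1-\alpha)/(r+1-i)$. By Hoeffding's inequality, $|\pi-\pi'|\le\varepsilon\pi$ outside a set whose $(\pi+\pi')$-mass is at most $Ce^{-c\varepsilon^2P}\le e^{-k}$. Applying the kernel proves the lemma. ☐

The other two lemmas use a bound on finite differences. Write $\Delta\nu_s=\nu_{s+1}-\nu_s$.

**Claim B.1.** *Let $\nu_s=A\,q^{N_1+s}\,B\,q^{N_2-s}\,A'$, where $A,B,A',q$ are probability measures on strings. If $N_1+s\ge kr$ and $N_2-s-k\ge kr$, then*
$$\|\Delta^k\nu_s\|\le\big(2\|q^{r+1}-q^r\|\big)^k.$$

*Proof.* Left and right multiplication by $q$ commute. Therefore
$$\Delta^k\nu_s=\sum_{i=0}^k\binom ki(-1)^{k-i}A\,q^{N_1+s}(q-1)^i\,B\,(q-1)^{k-i}q^{N_2-s-k}\,A'.$$
Group each factor $q-1$ with $r$ factors $q$, and use submultiplicativity. ☐

*Proof of Lemma 2.4.* The measures $\nu_s=\mu_{g^{j,s}}$ have the form in Claim B.1, with $q=w$, $N_1=N$ and $N_2=2N-\operatorname{ext}(g)$. Take $r=N/k$. Lemma A.1 gives
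$$\|\Delta^k\nu_s\|\le\big(C/(Dk\sqrt\lambda)\big)^k\qquad(0\le s\le T-k).$$
By Newton's formula, on $0\le s\le T$ the sequence $\nu_s$ differs from a measure-valued polynomial of degree less than $k$ by at most
$$\binom Tk\max_s\|\Delta^k\nu_s\|\le(C/\sqrt\lambda)^k.$$

Use the nodes $s_i=D(1+i^2)$ for $0\le i\le K:=k-1$. Let $b_{s_i}$ be their Lagrange coefficients for evaluation at $0$, and put $b_s=0$ for all other $s$. Then
$$|b_{s_i}|=\prod_{l\ne i}\frac{1+l^2}{|l^2-i^2|}.$$
We have $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<3.7$. For $i\ge1$ we also have
$$\prod_{1\le l\le K,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,K!^2}{(K-i)!\,(K+i)!}\le2.$$
Thus $\sum_s|b_s|\le3.7\,(1+2\sum_{i\ge1}i^{-2})\le16$. Interpolation is exact on the polynomial part, so the error is at most $17(C/\sqrt\lambda)^k\le e^{-k}$. ☐

*Proof of Lemma 2.5.* Let $U(z)=\big((2+z+z^{-1})/4\big)^L$, and define the coefficients by
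$$c(z)=\sum_jc_jz^j=(z-1)\big(1-(1-U(z))^k\big).$$
They vanish for $|j|>J$.

We first bound the error. We have $U(z)=\mathbb Ez^Z$ for a centered binomial variable $Z$ of variance $L/2$. Hence $1-U=(z-1)V$, where $V$ is a Laurent polynomial with exponents in $[-L,L-1]$ and coefficient norm at most $\mathbb E|Z|\le\sqrt L$. It follows that
$$(z-1)-c(z)=(z-1)^{k+1}V(z)^k.$$
Apply Claim B.1 to $\nu_j=\mu_{g^{j,0}}$, with $q=a$ and $r=\lfloor P/(2k)\rfloor$. By (10),
$$\Big\|\nu_1-\nu_0-\sum_jc_j\nu_j\Big\|\le2\big(C\sqrt{L/r}\big)^k\le e^{-k}.$$

We now bound the coefficients. Let $z=e^{i\omega}$, where $\omega=\theta\pm i\kappa$ and $|\theta|\le\pi$. Then $U=\cos^{2L}(\omega/2)$, and
$$|U|=\big(1-\sin^2(\theta/2)+\sinh^2(\kappa/2)\big)^L\le\exp(L\kappa^2-L\theta^2/\pi^2).$$
Note that $L\kappa^2=o(1)$. Put $\theta_0=\pi\sqrt{2\lambda/L}=O(\lambda^{-3/2})$.

If $|\theta|\ge\theta_0$, then $|U|\le2/k^2$, and so $|c(z)|=O(1/k)$.

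If $|\theta|\le\theta_0$, then $|U|\le1+o(1)$ and $|\arg U|=O(L\theta_0\kappa)=o(1)$. These imply $|1-U|\le1$. Hence $|c(z)|\le2|z-1|=O(\theta_0)$.

The integral of $|c|$ over $\theta$ is therefore $O(\lambda^{-3})$ on each of the circles $|z|=e^{\pm\kappa}$. Cauchy's formula gives $|c_j|=O(\lambda^{-3}e^{-\kappa|j|})$, and so
$$\sum_j|c_j|e^{\kappa|j|/2}=O(\lambda^{-3}/\kappa)=O(\lambda^{-1/4}).\qquad☐$$
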